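# THE EXACT WORST-CASE SIZE OF STUDENTIZED MARTINGALE TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A studentized sum of learned scores need not be Gaussian under the null, because the learner controls the conditional variances. We determine exactly how far it can deviate. Suppose the variances lie in an interval whose endpoints have ratio $\kappa$. Then the largest limiting probability of exceeding $z$ equals the probability that a periodic Ornstein–Uhlenbeck process, with unit variance and period $\log\kappa$, exceeds $z$. The formula holds for every $z$ and $\kappa$, has an explicit series, and is attained by a greedy rule. It follows from an identity for arbitrary one-sided boundaries: choosing variances from past data is exactly as effective as choosing one change point with full knowledge of the future. Consequences include the smallest critical value valid for all predictable Wasserstein critics, the worst-case size of the $t$-test for a bandit arm with clipped sampling probabilities, and the finite-sample worst-case size of the two-sample $z$-test under fully adaptive allocation.

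## 1 INTRODUCTION

Many tests add up centered scores and divide by the square root of their sum of squares. For example, Anonymous (2027) compares two distributions by scoring each new pair of observations with a one-Lipschitz critic fitted to earlier pairs. That paper proves a Gaussian null limit for a regularized finite dictionary. For general critics it assumes that the accumulated variance stabilizes, and its Section C.4 shows that the assumption cannot simply be dropped. The same obstacle arises for data collected by bandit algorithms (Zhang et al., 2020).

Let $T_n$ be a studentized sum of martingale differences whose conditional variances lie in $[a,b]$ and are otherwise arbitrary. Put $\kappa=b/a$. We prove that

$$\sup\ \limsup_{n\to\infty}\mathbb P(T_n>z)=\mathbb P\Big\{\max_{0\le t\le\log\kappa}Z(t)>z\Big\},\tag{1}$$

where the supremum is over all such arrays satisfying Lindeberg's condition, and $Z$ is the unit-variance Ornstein–Uhlenbeck process on a circle of length $\log\kappa$. Treating the accumulated variance as a stopping time gives the classical upper bound, which uses the stationary process on an interval of that length. The exact answer closes the interval into a circle.

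Normal approximations for self-normalized martingales usually require the accumulated variance to concentrate (Hall and Heyde, 1980; Fan and Shao, 2018). Reweighting can enforce this when conditional variances are known or estimable (Luedtke and van der Laan, 2016; Hadad et al., 2021). Saco (2026) considers studentization in adaptive experiments without a deterministic variance limit. Equation (1) shows what variance bounds alone guarantee for the unweighted statistic.

Exact worst cases are known in narrower settings. Proschan and Hunsberger (1995) found the largest error caused by one adaptive change of sample size, and Graf and Bauer (2011) also allowed the allocation to change at one interim look. The closest result is that of McNamara (1984), who maximized the probability that a diffusion with two available drift–variance pairs ends in a half-line. This covers boundaries that are affine in the accumulated variance. Constant boundaries give the tail of the $G$-normal law (Peng and Zhou, 2020). For the studentized statistic, Lin and Zhang (2017) proved convergence to a self-normalized $G$-Brownian motion, and Zhang (2016) obtained logarithmic tail asymptotics. To our knowledge, its tail probabilities have not been determined.

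Our argument handles every continuous boundary. Bandit analyses often store each arm's rewards in a separate independent stack (Lattimore and Szepesvári, 2020). We instead store the noise received under high and low variance at the two ends of a single sequence. The rearranged sequence has the same limit law under every design, and the design only selects where the two ends meet. A two-pointer sweep, which needs no future observations, then finds a rejecting meeting point whenever one exists.

Section 2 defines the scores, Section 3 states the main results, and Section 4 gives applications. Section 5 discusses limitations, and the appendix contains the proofs.

## 2 Predictable Scores with Bounded Variance

### 2.1 The variance band

For each horizon $n$, let $\xi_1,\dots,\xi_n$ be square-integrable martingale differences for a filtration $(\mathcal G_i)$. Both may depend on $n$. Write

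$$q_i=\mathbb E(\xi_i^2\mid\mathcal G_{i-1}),\quad S_k=\sum_{i\le k}\xi_i,\quad A_k^2=\sum_{i\le k}q_i,\quad V_n=\sum_{i\le n}\xi_i^2,\quad T_n=\frac{S_n}{\sqrt{V_n}},$$

with $T_n=0$ if $V_n=0$. Fix $0<a<b$. The array is *admissible* if $a\le q_i\le b$ almost surely and

$$\frac1n\sum_{i\le n}\mathbb E\{\xi_i^2\mathbf 1(|\xi_i|>\varepsilon\sqrt n)\}\to0\quad\text{for every }\varepsilon>0.\tag{2}$$

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and

$$\kappa=\frac ba,\qquad \ell=\log\kappa,\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\frac\ell4.$$

The critic scores of Anonymous (2027) are an example. On a Polish metric space $(\mathcal X,d)$, they are

$$\xi_i=f_i(X_i)-f_i(Y_i)+\tau R_i\,d(X_i,Y_i)+\rho E_i.\tag{3}$$

Here $f_i$ is one-Lipschitz and $\mathcal G_{i-1}$-measurable, $R_i,E_i$ are Rademacher signs, and $\tau,\rho>0$ are fixed. Under the null, $X_i$ and $Y_i$ have a common law $\pi$, and $X_i,Y_i,R_i,E_i,\mathcal G_{i-1}$ are independent.

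Suppose $K_\pi=\mathbb E\,d(X_1,Y_1)^2<\infty$, and set $a=\tau^2K_\pi+\rho^2$. The signs make the terms of (3) orthogonal, so

$$a\le q_i=a+\mathbb E[\{f_i(X_i)-f_i(Y_i)\}^2\mid\mathcal G_{i-1}]\le a+K_\pi\le(1+\tau^{-2})a.\tag{4}$$

The envelope $|\xi_i|\le(1+\tau)d(X_i,Y_i)+\rho$ gives (2). The signed distance therefore makes the scores admissible with a ratio $\kappa=1+\tau^{-2}$ that depends on neither the critic nor the null law.

### 2.2 A change-point process and a greedy rule

Let $B$ be a standard Brownian motion. For $u\in[0,1]$, define

$$G(u)=\sqrt b\,B(u)+\sqrt a\,\{B(1)-B(u)\},\qquad v(u)=bu+a(1-u).\tag{5}$$

These are the terminal sum and variance when variance $b$ is used before time $u$ and variance $a$ afterwards.

Let $g:[0,\infty)\to\mathbb R$ be continuous, and consider the test that rejects when $S_n/\sqrt n>g(V_n/n)$. The studentized test has $g(v)=z\sqrt v$. Before step $i$, define

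$$t_i(q)=\frac{\sqrt n\;g\big(\{A_{i-1}^2+(n-i+1)q\}/n\big)-S_{i-1}}{\sqrt q}.\tag{6}$$

This is the total standardized noise still needed to reach the boundary if variance $q$ is used from now on. The *greedy rule* chooses $q_i\in\{a,b\}$ to minimize $t_i(q)$.

## 3 Worst-Case Calibration

### 3.1 A finite-sample identity

A *two-action design* chooses a $\mathcal G_{i-1}$-measurable action $I_i\in\{1,2\}$ at each step $i\le n$. Any randomization it uses is included in $\mathcal G_{i-1}$. It then observes a real, $\mathcal G_i$-measurable noise $e_i$, which has law $\nu$ and is independent of $\mathcal G_{i-1}$. Let $N$ count the uses of action 1, and let $\Sigma_j$ be the total noise observed under action $j$. A subset of $\mathbb R^2$ is an *upper set* if increasing either coordinate preserves membership.

**Theorem 3.1** (Adaptivity equals foresight). *Let $W_0=0,W_1,\dots,W_n$ be a random walk with step law $\nu$, and let $C_0,\dots,C_n\subseteq\mathbb R^2$ be Borel sets. Every design satisfies*

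$$\mathbb P\{(\Sigma_1,\Sigma_2)\in C_N\}\le\mathbb P\{(W_k,W_n-W_k)\in C_k\text{ for some }0\le k\le n\}.\tag{7}$$

*If every $C_k$ is an open upper set, some design attains equality.*

No moment condition is needed, and the optimal design does not depend on $\nu$. It compares the two plans that use a single action for all remaining steps. Each plan succeeds when the remaining noise exceeds a known threshold, and the design takes one step of the plan with the lower threshold.

### 3.2 Martingale scores and arbitrary boundaries

General scores have intermediate variances, and their conditional laws can change shape over time. Neither freedom increases the limiting worst case.

**Theorem 3.2.** *(i) For every admissible array and every continuous $F:\mathbb R\times[0,\infty)\to\mathbb R$,*

$$\limsup_{n\to\infty}\mathbb P\{F(S_n/\sqrt n,V_n/n)\ge0\}\le\mathbb P\Big\{\max_{0\le u\le1}F(G(u),v(u))\ge0\Big\}.$$

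*(ii) For continuous $g$, the variable $M_g=\max_u\{G(u)-g(v(u))\}$ has no atoms, and every admissible array satisfies*

$$\limsup_{n\to\infty}\mathbb P\{S_n/\sqrt n>g(V_n/n)\}\le\mathbb P(M_g>0).\tag{8}$$

*(iii) Let $i_n=o(n)$ be deterministic. Suppose that, with probability tending to one, an admissible array follows the greedy rule at every step $i>i_n$. Then the probability on the left of (8) converges to $\mathbb P(M_g>0)$.*

A boundary $g$ thus has asymptotic level $\alpha$ for every admissible array if and only if $\mathbb P(M_g>0)\le\alpha$. Validity over all adaptive variance sequences reduces to one Gaussian boundary-crossing probability.

### 3.3 The studentized statistic

Let $Z$ be the continuous, centered, stationary Gaussian process with period $\ell$ and covariance

$$\mathbb E Z(t)Z(t+h)=\frac{\cosh(\ell/4-h/2)}{\cosh(\ell/4)},\qquad 0\le h\le\ell.\tag{9}$$

This is the periodic Ornstein–Uhlenbeck process, scaled to unit variance. Put $\Psi_\kappa(z)=\mathbb P\{\max_tZ(t)>z\}$.

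**Theorem 3.3** (Exact worst-case size). *For every $z\in\mathbb R$ and every admissible array,*

$$\limsup_{n\to\infty}\mathbb P(T_n>z)\le\Psi_\kappa(z).$$

*Under the greedy rule for $g(v)=z\sqrt v$, followed as in Theorem 3.2(iii), $\mathbb P(T_n>z)\to\Psi_\kappa(z)$. The function $\Psi_\kappa(z)$ is continuous in $(\kappa,z)$ and strictly decreasing in $z$. Moreover,*

$$\Psi_\kappa(z)=1-(1-\kappa^{-1/2})\sum_{j\ge0}\kappa^{-\lambda_j/2},\tag{10}$$

*where $\lambda_0<\lambda_1<\cdots$ are the zeros of $\lambda\mapsto D_\lambda(-z/\sqrt\theta)$ and $D_\lambda$ is the parabolic cylinder function.*

Hence $\Psi_\kappa(T_n)$ is an asymptotically valid p-value without variance stabilization, and $\Psi_\kappa^{-1}(\alpha)$ is the smallest valid critical value.

**Corollary 3.4.** *(i) For fixed $\kappa>1$, $\Psi_\kappa(z)\sim\frac12\theta\ell\,z\varphi(z)$ as $z\to\infty$. The Gaussian test of nominal level $\alpha$ therefore has worst-case size*

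$$\{1+o(1)\}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(\log\kappa)\;\alpha\log\frac1\alpha\qquad(\alpha\to0).$$

*(ii) Let $\overline\Psi_\kappa(z)=1-\Phi(z)+\theta e^{-(1-\theta^2)z^2/2}\Phi(\theta z)$. For $z\ge0$,*

$$\overline\Psi_\kappa\big(z/\sqrt{1-\theta^2}\big)\le\Psi_\kappa(z)\le\overline\Psi_\kappa(z).$$

*(iii) The supremum of $\limsup_n\mathbb P(|T_n|>z)$ over admissible arrays is at most $2\Psi_\kappa(z)$, and equals $\{2+o(1)\}\Psi_\kappa(z)$ as $z\to\infty$.*

By part (i), any amount of variance adaptivity can inflate small nominal levels by an unbounded factor. Part (ii) gives an elementary conservative p-value. It also shows that $\Psi_\kappa(z)=1-\Phi(z)+\frac\theta2e^{-z^2/2}+O(\theta^2)$ as $\kappa\downarrow1$, for fixed $z\ge0$.

## 4 Applications

### 4.1 Unrestricted Wasserstein critics

**Corollary 4.1.** *For the scores (3), put $\kappa=1+\tau^{-2}$. On every Polish space, for every null with $K_\pi<\infty$ and every predictable one-Lipschitz critic,*

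$$\limsup_{n\to\infty}\mathbb P\{T_n>\Psi_\kappa^{-1}(\alpha)\}\le\alpha.$$

*No smaller constant has this property. This remains true on $\mathbb R$ for horizon-dependent critics that maximize the empirical Kantorovich–Rubinstein objective on all past pairs to within $i^{-1/4}$ at each step $i\ge2$.*

The corollary calibrates full transport critics and one-Lipschitz neural critics under second moments. The critical value does not depend on $n$, so the test is consistent whenever $T_n\to\infty$ in probability, as in Theorems 3.4 and 3.5 of Anonymous (2027).

That paper's default $\tau=0.1$ gives $\kappa=101$. Numerically, at $z=1.645$ the first zeros in (10) are $\lambda_0\approx0.131$ and $\lambda_1\approx1.45$. The nominal 5% test then has worst-case size about 0.30, and the valid critical value is about 2.7. These figures describe the worst learner, and a particular learner may be much closer to nominal.

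### 4.2 Adaptive experiments

**Corollary 4.2.** *(i) Suppose a bandit arm has independent, identically distributed rewards with finite positive variance. At each step it is sampled with a predictable probability in $[\epsilon,1]$, where $0<\epsilon<1$. The one-sided $t$-test for its mean, with critical value $z$, has worst-case limiting size $\Psi_{1/\epsilon}(z)$.*

*(ii) Suppose $n$ subjects are assigned sequentially to two arms by any adaptive rule that gives each arm at least $m$ subjects, where $1\le m\le n/2$. Outcomes are $\mu+\sigma\zeta_i$, where $\zeta_i$ has a symmetric law $\nu$ and is independent of the past and the current assignment. Let $N$ be the size of arm 1, and let $\overline Y_1,\overline Y_2$ be the arm means. The largest probability that $\sqrt{N(n-N)/n}\,(\overline Y_1-\overline Y_2)/\sigma$ exceeds $z$ is exactly*

$$\mathbb P\left\{\max_{m\le k\le n-m}\sqrt{\frac{k(n-k)}n}\left(\frac{W_k}k+\frac{W_n-W_k}{n-k}\right)>z\right\},$$

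*where $W$ is a random walk with step law $\nu$.*

Part (ii) holds at every sample size and permits a new allocation decision after each outcome.

## 5 Concluding Remarks

A bound on the ratio of conditional variances is enough to calibrate a studentized martingale, and (10) gives the exact cost. The signed pair distance supplies such a bound for every Lipschitz critic.

Two questions remain open. The two-sided bound is shown to be sharp only as $z\to\infty$, because two-sided rejection events need not be nested. The rearrangement also uses the two ends of an interval, so it does not cover designs with three or more arms or matrix-valued variances.

## A Proof of the Finite-Sample Identity

*Proof of Theorem 3.1.* **Step 1: rearrange the noise.** Start with empty slots $1,\dots,n$. Place $e_i$ in the leftmost empty slot if $I_i=1$, and in the rightmost empty slot if $I_i=2$. The chosen slot $J_i$ is $\mathcal G_{i-1}$-measurable, and $i\mapsto J_i$ is a permutation. Let $x_j$ be the final content of slot $j$.

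Take bounded positive measurable functions $h_j$ with $\int h_j\,\mathrm d\nu=1$. Then $\prod_{i\le k}h_{J_i}(e_i)$ is a martingale in $k$, so $\mathbb E\prod_jh_j(x_j)=1$. Hence $x_1,\dots,x_n$ are independent with law $\nu$, whatever the design.

Put $W_k=x_1+\dots+x_k$, and call $k$ *good* if $(W_k,W_n-W_k)\in C_k$. Since $(\Sigma_1,\Sigma_2)=(W_N,W_n-W_N)$, the design succeeds exactly when $N$ is good. This proves (7).

**Step 2: retain a good index.** Suppose the empty slots are $l+1,\dots,r$, so the possible values of $N$ are $l,\dots,r$. The sums $s_1=W_l$ and $s_2=W_n-W_r$ have been observed, while $\Delta=W_r-W_l$ has not. Because the sets $C_k$ are open upper sets, there are observed thresholds $c_1,c_2\in[-\infty,\infty]$ such that

$$\{x:(s_1+x,s_2)\in C_r\}=(c_1,\infty),\qquad\{x:(s_1,s_2+x)\in C_l\}=(c_2,\infty).$$

Thus $r$ is good if and only if $\Delta>c_1$, and $l$ is good if and only if $\Delta>c_2$.

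If $c_1\le c_2$, choose action 1. This removes only $l$ from the possible values, and if $l$ is good then so is $r$. Otherwise choose action 2. This removes only $r$, and if $r$ is good then so is $l$. If a good index exists initially, one therefore remains after every step. The last remaining index is $N$, which gives equality in (7). □

## B Proofs for Martingale Scores

We use two standard results.

- A martingale array satisfying Lindeberg's condition, whose total conditional variance converges in probability to a constant $s^2$, has a sum converging to $N(0,s^2)$ (Hall and Heyde, 1980, Corollary 3.1 and the subsequent remarks).
- A martingale $M$ starting at zero, with increments bounded by $\varepsilon$ and total conditional variance at most $s^2$, satisfies $\mathbb E\max_k|M_k|^4\le C(s^4+\varepsilon^4)$ (Hall and Heyde, 1980, Theorem 2.11).

**Lemma B.1** (Two-ended invariance principle). *For an admissible array, put*

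$$p_i=\frac{q_i-a}{b-a},\qquad l_i=\frac1n\sum_{j\le i}p_j,\qquad r_i=1-\frac1n\sum_{j\le i}(1-p_j),$$

*so that $r_i-l_i=1-i/n$. On an extended probability space there are processes $B_n$, converging in law to $B$ in $D[0,1]$, such that for $0\le i\le n$,*

$$\frac{S_i}{\sqrt n}=\sqrt b\,B_n(l_i)+\sqrt a\,\{B_n(1)-B_n(r_i)\},\qquad\frac{A_i^2}n=bl_i+a(1-r_i).\tag{11}$$

*Proof.* **Step 1: split each score.** Take independent Rademacher signs $\eta_i$, independent of $\mathcal G_n$, and add $\eta_1,\dots,\eta_i$ to $\mathcal G_i$. With $h_i=\{p_i(1-p_i)/q_i\}^{1/2}$, set

$$d_i^+=\frac{\sqrt b\,p_i}{q_i}\xi_i+\sqrt a\,h_i\eta_i,\qquad d_i^-=\frac{\sqrt a\,(1-p_i)}{q_i}\xi_i-\sqrt b\,h_i\eta_i.$$

Since $q_i=bp_i+a(1-p_i)$, we have $\xi_i=\sqrt b\,d_i^++\sqrt a\,d_i^-$. Given $\mathcal G_{i-1}$, the two parts are centered and uncorrelated, with variances $p_i$ and $1-p_i$. They satisfy (2), because $|d_i^\pm|\le C(1+|\xi_i|)$.

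**Step 2: arrange the parts.** Assign $d_i^+$ to the interval $(l_{i-1},l_i]$ and $d_i^-$ to $(r_i,r_{i-1}]$. These intervals are $\mathcal G_{i-1}$-measurable, and together they partition $(0,1]$. The length of each is $1/n$ times the conditional variance of its part. A part assigned to an empty interval is zero. Define

$$B_n(u)=\frac1{\sqrt n}\sum_{i\le n}\{d_i^+\mathbf 1(l_i\le u)+d_i^-\mathbf 1(r_{i-1}\le u)\}.$$

Then $B_n(l_i)=n^{-1/2}\sum_{j\le i}d_j^+$ and $B_n(1)-B_n(r_i)=n^{-1/2}\sum_{j\le i}d_j^-$. This gives (11).

**Step 3: finite-dimensional laws.** For a step function $\psi=\sum_jc_j\mathbf 1_{[0,u_j]}$,

$$\sum_jc_jB_n(u_j)=\frac1{\sqrt n}\sum_{i\le n}\{\psi(l_i)d_i^++\psi(r_{i-1})d_i^-\}.$$

The right side is a martingale sum. Its total conditional variance is a Riemann sum for $\int_0^1\psi^2$ over a partition of mesh at most $1/n$. Although the partition is random, the error has a deterministic bound of order $1/n$. The sum therefore converges to $N(0,\int_0^1\psi^2)$, which is the law of $\sum_jc_jB(u_j)$.

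**Step 4: tightness.** Divide $(0,1]$ into $K$ equal half-open intervals. For one such interval $J$, let $M^+$ and $M^-$ be the martingales with increments

$$n^{-1/2}d_i^+\mathbf 1(l_i\in J)\qquad\text{and}\qquad n^{-1/2}d_i^-\mathbf 1(r_{i-1}\in J).$$

Each has total conditional variance at most $1/K+1/n$. Since $l_i$ and $r_i$ are monotone in $i$, the oscillation of $B_n$ on the closure of $J$ is at most $2\max_k|M_k^+|+2\max_k|M_k^-|$.

Truncate the increments at $K^{-1/2}$ and recenter them conditionally. By (2) and Doob's inequality, the discarded martingales tend to zero uniformly in probability. For $n\ge K$, the maxima of the retained martingales have fourth moments at most $C/K^2$. A union bound gives, for every $\delta>0$,

$$\limsup_{n\to\infty}\mathbb P\Big(\max_J\operatorname{osc}_{\overline J}B_n>\delta\Big)\le\frac C{K\delta^4}.$$

Letting $K\to\infty$ proves asymptotic equicontinuity. Together with Step 3, this proves convergence to $B$. □

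*Proof of Theorem 3.2.* **Step 1: replace observed by predictable variance.** The conditionally centered sum of the terms $n^{-1}\xi_i^2\mathbf 1(|\xi_i|\le\varepsilon\sqrt n)$ has variance at most $\varepsilon^2b$. The remaining part of $(V_n-A_n^2)/n$ tends to zero in $L^1$ by (2). Hence $(V_n-A_n^2)/n\to0$ in probability. Since $\mathbb ES_n^2\le bn$ and $F$ is uniformly continuous on compact sets,

$$F(S_n/\sqrt n,V_n/n)=F(S_n/\sqrt n,A_n^2/n)+o_{\mathbb P}(1).\tag{12}$$

**Step 2: the upper bound.** Define $G_n$ by (5) with $B_n$ in place of $B$, and put $U_n=l_n=r_n$. By (11),

$$F(S_n/\sqrt n,A_n^2/n)=F(G_n(U_n),v(U_n))\le\sup_uF(G_n(u),v(u)).$$

The supremum converges in law to $\max_uF(G(u),v(u))$. Equation (12) and the portmanteau theorem prove (i).

**Step 3: absence of atoms.** Let $B^\circ(u)=B(u)-uB(1)$, a Brownian bridge independent of $B(1)$. Then

$$G(u)=w(u)B(1)+(\sqrt b-\sqrt a)B^\circ(u),\qquad w(u)=\sqrt b\,u+\sqrt a\,(1-u).\tag{13}$$

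Since $w\ge\sqrt a>0$, the variable $M_g$ is a strictly increasing function of $B(1)$ given $B^\circ$. It therefore has no atoms. Taking $F(x,v)=x-g(v)$ in (i) proves (ii).

**Step 4: a monotone quantity.** Put $e(u)=G_n(u)-g(v(u))$ and

$$\Lambda_i=\max\{e(l_i)/\sqrt a,\ e(r_i)/\sqrt b\}.$$

Let $\Delta=B_n(r_{i-1})-B_n(l_{i-1})$. Equation (11) gives

$$G_n(l_{i-1})=\frac{S_{i-1}}{\sqrt n}+\sqrt a\,\Delta,\qquad v(l_{i-1})=\frac{A_{i-1}^2+(n-i+1)a}n,$$

and the same identities hold at $r_{i-1}$ with $b$ in place of $a$. By (6),

$$\frac{e(l_{i-1})}{\sqrt a}=\Delta-\frac{t_i(a)}{\sqrt n},\qquad\frac{e(r_{i-1})}{\sqrt b}=\Delta-\frac{t_i(b)}{\sqrt n}.$$

Choosing $q_i=a$ leaves the left endpoint fixed, and choosing $q_i=b$ leaves the right endpoint fixed. The greedy rule thus keeps an endpoint that attains $\Lambda_{i-1}$, so $\Lambda_i\ge\Lambda_{i-1}$.

Suppose the rule is followed after step $i_n$. Let $\mathcal U_n$ be the grid of spacing $1/n$ running from $l_{i_n}$ to $r_{i_n}$. Every $u\in\mathcal U_n$ is an endpoint at some time $i\ge i_n$. If $e(u)>0$, then $\Lambda_n\ge e(u)/\sqrt b>0$, and hence $\Lambda_n=e(U_n)/\sqrt a$. Therefore

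$$e(U_n)\ge\kappa^{-1/2}\max_{u\in\mathcal U_n}e(u)\quad\text{whenever this maximum is positive.}\tag{14}$$

**Step 5: conclude.** Every point of $[0,1]$ is within $(i_n+1)/n$ of $\mathcal U_n$. By Lemma B.1, the maximum in (14) converges in law to $M_g$. For every $\delta>0$, equations (12) and (14) give

$$\liminf_n\mathbb P\{S_n/\sqrt n>g(V_n/n)\}\ge\liminf_n\mathbb P\{e(U_n)>\delta\}\ge\mathbb P(M_g>\sqrt\kappa\,\delta).$$

Letting $\delta\downarrow0$ proves (iii). □

## C Proofs for the Studentized Statistic

*Proof of Theorem 3.3.* **Step 1: identify the process.** For $u\le u'$,

$$\mathbb EG(u)G(u')=bu+\sqrt{ab}\,(u'-u)+a(1-u')=\frac{\sqrt b\,v(u)+\sqrt a\,v(u')}{\sqrt a+\sqrt b}.$$

Divide by $\sqrt{v(u)v(u')}$ and put $h=\log\{v(u')/v(u)\}$. The result is

$$\frac{\sqrt b\,e^{-h/2}+\sqrt a\,e^{h/2}}{\sqrt a+\sqrt b},$$

which equals (9). Thus $G(u)/\sqrt{v(u)}$ is the process $Z$ in the time $t=\log\{v(u)/a\}\in[0,\ell]$. Since $\mathbb P(V_n=0)\to0$, Theorem 3.2 with $g(v)=z\sqrt v$ gives both assertions about $T_n$.

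By (13),

$$1-\Psi_\kappa(z)=\mathbb E\,\Phi\left(\min_u\frac{z\sqrt{v(u)}-(\sqrt b-\sqrt a)B^\circ(u)}{w(u)}\right).$$

This shows continuity in $(\kappa,z)$ and strict monotonicity in $z$.

**Step 2: represent the process as a loop.** The Ornstein–Uhlenbeck diffusion with generator $\frac12(\partial_x^2-x\partial_x)$ has transition law $N(xe^{-t/2},1-e^{-t})$. Write $k_t(x,y)$ for its density. Direct substitution gives

$$(1-\kappa^{-1/2})\,k_\ell(x,x)=\sqrt{\theta/(2\pi)}\,e^{-\theta x^2/2}.$$

Draw $L(0)$ from this density, and let $L$ be the diffusion bridge from $L(0)$ back to $L(0)$ in time $\ell$. The finite-dimensional densities of $L$ are $1-\kappa^{-1/2}$ times cyclic products of transition densities. Hence $L$ is centered Gaussian and invariant under rotations of the circle. Its variance is $1/\theta$, and the mean of the bridge is

$$\mathbb E\{L(h)\mid L(0)\}=L(0)\,\frac{\sinh\{(\ell-h)/2\}+\sinh(h/2)}{\sinh(\ell/2)}=L(0)\,\frac{\cosh(\ell/4-h/2)}{\cosh(\ell/4)}.$$

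So $\sqrt\theta L$ has the law of $Z$.

**Step 3: compute a trace.** Put $c=z/\sqrt\theta$, and let $k_t^c$ be the transition density of the diffusion killed at $c$. The maximum of $L$ has no atoms, so Step 2 gives

$$1-\Psi_\kappa(z)=\mathbb P(\max L<c)=(1-\kappa^{-1/2})\int_{-\infty}^ck_\ell^c(x,x)\,\mathrm dx.$$

The operator $-\partial_x^2+x\partial_x$ on $L^2((-\infty,c),\varphi)$, with a Dirichlet condition at $c$, is unitarily equivalent to the harmonic oscillator $-\partial_x^2+x^2/4-1/2$ on that half-line. Its spectrum is discrete and simple.

The solutions of $-\psi''+x\psi'=\lambda\psi$ that are square integrable against $\varphi$ at $-\infty$ are the multiples of $e^{x^2/4}D_\lambda(-x)$. The eigenvalues are therefore the zeros $\lambda_j$. With orthonormal eigenfunctions $\psi_j$,

$$k_\ell^c(x,x)=\sum_je^{-\ell\lambda_j/2}\psi_j(x)^2\varphi(x).$$

Integrating this nonnegative series proves (10). □

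*Proof of Corollary 3.4.* We use Pickands' theorem (Leadbetter et al., 1983, Theorem 12.2.9). Consider a continuous, centered, stationary Gaussian process with covariance $1-C|h|+o(h)$ as $h\to0$, where $C>0$. If the covariance is less than one on $(0,H]$, then the maximum over $[0,H]$ exceeds $z$ with probability $\{1+o(1)\}CHz\varphi(z)$.

For (i), the covariance (9) has $C=\theta/2$. Apply the theorem on $[0,H]$ and let $H\uparrow\ell$ for the lower bound. Apply it to the two half-circles for the upper bound. Finally, $z\varphi(z)\sim2\alpha\log(1/\alpha)$ when $1-\Phi(z)=\alpha\to0$.

For (ii), Jensen's inequality gives $w\le\sqrt v$. Also,

$$w=\frac{v+\sqrt{ab}}{\sqrt a+\sqrt b}\ge\frac{2(ab)^{1/4}\sqrt v}{\sqrt a+\sqrt b}=\sqrt{1-\theta^2}\,\sqrt v.$$

It therefore suffices to show that $\mathbb P(\max G/w>z)=\overline\Psi_\kappa(z)$. The event is certain when $B(1)>z$. When $B(1)=z-y$ with $y>0$, equation (13) requires $B^\circ$ to cross a line with endpoint heights $y\sqrt a/(\sqrt b-\sqrt a)$ and $y\sqrt b/(\sqrt b-\sqrt a)$. By the reflection principle, this has probability $\exp\{-(\theta^{-2}-1)y^2/2\}$. The claim follows from

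$$\int_0^\infty\varphi(z-y)e^{-(\theta^{-2}-1)y^2/2}\,\mathrm dy=\theta e^{-(1-\theta^2)z^2/2}\Phi(\theta z).$$

For (iii), the upper bound follows by applying Theorem 3.3 to $(\xi_i)$ and $(-\xi_i)$. For the lower bound, fix $\delta\in(0,1)$ and take conditionally Gaussian scores with $q_i=b$ for $i\le\delta n$. Afterwards, use the greedy rule for $(\xi_i)$ if $S_{\lfloor\delta n\rfloor}>0$, and the greedy rule for $(-\xi_i)$ otherwise. Inequality (14) applies with $i_n=\lfloor\delta n\rfloor$. Lemma B.1 and symmetry give

$$\liminf_n\mathbb P(|T_n|>z)\ge2\,\mathbb P\Big\{B(\delta)>0,\ \max_{u\ge\delta}G(u)/\sqrt{v(u)}>z\Big\}.$$

On $\{B(\delta)\le0\}$, we have $G(u)\le G(u)-\sqrt b\,B(\delta)$. For $u\ge\delta$, the latter variable has variance $v(u)-b\delta\le(1-\delta)v(u)$. By Gaussian concentration for suprema, removing the restriction $B(\delta)>0$ changes the probability by at most $\exp[-(z-C)^2/\{2(1-\delta)\}]=o\{\varphi(z)\}$.

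Pickands' theorem now shows that the lower bound is asymptotic to $\theta\log\{b/v(\delta)\}\,z\varphi(z)$. Letting $\delta\downarrow0$ and using (i) completes the proof. □

## D Proofs for the Applications

*Proof of Corollary 4.1.* Validity follows from (4) and Theorem 3.3.

For sharpness, fix $z<\Psi_\kappa^{-1}(\alpha)$ and let $\pi$ be uniform on $\{0,H\}\subset\mathbb R$. Then $K_\pi=H^2/2$. The critic $f=0$ gives variance $a=\tau^2K_\pi+\rho^2$, and $f(x)=x$ gives variance $a+K_\pi$. By (4), all one-Lipschitz critics give variances between these values. Their ratio $\kappa_H$ tends to $1+\tau^{-2}$ as $H\to\infty$. By continuity, we can choose $H$ with $\Psi_{\kappa_H}(z)>\alpha$.

Set $f_1=0$. At step $i\ge2$, let $\widehat W_i$ be the Wasserstein–1 distance between the two past empirical measures. If $2\widehat W_i\le i^{-1/4}$, choose between the critics $0$ and $x$ by the greedy rule for the band $[a,a+K_\pi]$. Otherwise use an exact empirical optimizer. Every one-Lipschitz function has empirical objective at least $-\widehat W_i$, so the optimization gap is always at most $i^{-1/4}$.

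Under $\pi$, $\widehat W_i$ is the absolute difference of the past sample means. Hoeffding's inequality gives $\mathbb P(2\widehat W_i>i^{-1/4})\le2e^{-c_H\sqrt i}$ for some $c_H>0$. With probability tending to one, the greedy rule is therefore followed at all steps $i>\sqrt n$. Theorem 3.3 gives $\mathbb P(T_n>z)\to\Psi_{\kappa_H}(z)>\alpha$. □

*Proof of Corollary 4.2.* For (i), let the rewards $Y_i$ have mean $\mu$ and variance $\sigma^2$. Let $O_i$ indicate that the arm is sampled, and put $\xi_i=O_i(Y_i-\mu)$. Then $q_i$ is $\sigma^2$ times the sampling probability. The array is admissible with $a=\epsilon\sigma^2$ and $b=\sigma^2$, and the greedy rule is an allowed sampling policy.

Write $N=\sum_iO_i$. The residual sum of squares is $V_n-S_n^2/N$, where $N\ge\epsilon n/2$ with probability tending to one and $S_n^2/N=O_{\mathbb P}(1)$. The usual $t$-statistic therefore equals $T_n\{1+o_{\mathbb P}(1)\}$. Theorem 3.3 and continuity of $\Psi_{1/\epsilon}$ give the upper bound. Running the greedy rule at $z+\delta$ and letting $\delta\downarrow0$ gives the matching lower bound.

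For (ii), set $e_i=\zeta_i$ on arm 1 and $e_i=-\zeta_i$ on arm 2. By symmetry, $e_i$ has law $\nu$ and is independent of the past and the assignment. The statistic equals

$$\sqrt{\frac{N(n-N)}n}\left(\frac{\Sigma_1}N+\frac{\Sigma_2}{n-N}\right).$$

For $m\le k\le n-m$, its rejection region $C_k$ is an open upper set. Take $C_k=\varnothing$ for the other values of $k$. Theorem 3.1 gives the upper bound.

To attain it, first assign $m$ subjects to each arm. This removes only indices with $C_k=\varnothing$. Then follow the design in Step 2 of Section A, which retains a good index whenever one exists. □
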